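# The Exact Privacy Cost of Streaming a Mollifier without KL Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally private sampler lets a user publish a synthetic record without trusting its recipient. Mollification, due to Husain, Balle, Cranko and Nock, does this by projecting the user's whole distribution, in KL divergence, onto a set of nearly indistinguishable distributions. But records such as conversations are released one token at a time, before the distribution of later tokens is known.

We determine what this costs. For strings over a finite alphabet, every ε-private sampler can be replaced by a streaming sampler that is ε\*-private and has no larger KL error on any input. Here ε\* is an explicit function of ε alone. We prove a matching lower bound: for every ε > 0, every atomless reference process and every budget below ε\*, no streaming sampler matches the relative mollifier on all inputs once the strings are long enough. The threshold is (ε/2) log(1/ε) + O(ε) as ε → 0, and ε + 3/2 − o(1) as ε → ∞.

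## I. INTRODUCTION

Husain et al. [1] suggest learning a reference distribution from public conversations and releasing one private conversation from a mollifier around it. Their mechanism needs the distribution of the complete conversation before it emits anything. We ask how far its guarantee extends when tokens must be released as they come.

The answer is an exact threshold. For $u\in(0,1]$, let $v=v(u)\in(0,u)$ solve

$$v+\log v=u+\log u-\varepsilon, \tag{1}$$

put $v(0)=0$, and define

$$\varepsilon^*=\varepsilon+\int_0^1\frac{(1+u)(u-v)}{u\,(1-uv)}\,du. \tag{2}$$

Our main contribution is a lower bound. For an atomless reference process and long strings, a streaming sampler needs budget $\varepsilon^*$ to be as accurate in KL as the $\varepsilon$-mollifier on every input. This holds whatever the sampler's form or running time. Since $\varepsilon^*/\varepsilon\to\infty$ as $\varepsilon\to0$, no constant multiple of the budget suffices.

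We also construct a sampler that attains $\varepsilon^*$ for every length, finite alphabet and reference. Its extra budget is always below $3/2$. Finally, we find the exact worst-case KL loss, in the limit of long strings, when a streaming sampler must stay inside the original relative mollifier.

Section II gives the model, the algorithm and the theorems. Section III compares them with earlier work, and Section IV concludes. Proofs are in the Appendix.

## II. METHOD

Let $\mathcal X$ be a finite alphabet. A *sampler* maps each distribution $P$ on $\mathcal X^n$ to an output distribution $Q_P$ on $\mathcal X^n$. It is *$\varepsilon$-private* if $Q_P(x)\le e^\varepsilon Q_{P'}(x)$ for all $P,P',x$.

Given a reference $Q_0$ and numbers $0<a<1<b=ae^\varepsilon$, the set of distributions

$$\mathcal M=\{Q:\ aQ_0\le Q\le bQ_0\} \tag{3}$$

is an $\varepsilon$-mollifier. The *relative mollifier* of [1] is the case $a=e^{-\varepsilon/2}$.

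The sets (3) cover all private samplers. Given an $\varepsilon$-private sampler, put $q(x)=\inf_PQ_P(x)$, $a=\sum_xq(x)$ and $Q_0=q/a$. Every $Q_P$ then lies in (3). If $a=1$ or $b=1$, the sampler is constant and there is nothing to prove about it.

**Definition 1.** A sampler is *streaming* if, for each $t$, the law of the first $t$ tokens under $Q_P$ depends only on their law under $P$. It *matches* $\mathcal M$ if

$$\mathrm{KL}(P,Q_P)\le\min_{Q\in\mathcal M}\mathrm{KL}(P,Q)\quad\text{for every }P.$$

As in [1], we write $\Delta(Q)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q)$.

**Constructing the sampler.** The projection in [1] rescales $P/Q_0$ and clips it to $[a,b]$, choosing the scale so that the result is normalized. We replace the rescaled clipping functions by a different one-parameter family $\ell_y$ and normalize at every token. The new functions take values between

$$A=a\exp\Big(-\int_0^1\frac{u-v}{1-uv}\,du\Big)\quad\text{and}\quad B=b\exp\Big(\int_0^1\frac{u-v}{u(1-uv)}\,du\Big). \tag{4}$$

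Note that $\log(B/A)=\varepsilon^*$.

The family has two branches. Put $\bar s=v(1)$.

- On branch $+$, let $s\in[0,1]$, $r=v(s)$ and $k(0)=a$.
- On branch $-$, let $s\in[0,1)$, $r=v^{-1}(\min\{s,\bar s\})$ and $k(0)=b$.

On each branch, define functions of $s$ by $h(0)=1$ and

$$\frac{k'}k=\frac{s-r}{s(1-sr)},\qquad \frac{h'}h=-\frac{r(1+s)}{s(1-sr)}, \tag{5}$$

$$m=sk,\qquad l=\frac mr,\qquad Y=\frac{1-s}h,\qquad \rho=kY,\qquad \tau=\frac{l-m}h. \tag{6}$$

The line $z\mapsto m+hz$ passes through $(\rho,k)$ and $(\tau,l)$. At $s=0$ these are the two corners $(a,a)$ and $(b,b)$ of the clipping function.

Let $\bar\tau$ be the value of $\tau(1)$ on branch $+$, and let $\kappa=(1-\bar s)\bar\tau$. Define $U:[0,\infty)\to[A,B)$ by

- $U(z)=z$ on $[a,b]$;
- $U(\tau(s))=l(s)$ on both branches;
- $U(z)=Be^{-\kappa/z}$ for $z\ge\bar\tau$.

Set $\ell_1=U$. Any other $y>0$ equals $Y(s)$ for exactly one branch and one $s$, and $U(z)=z/y$ has exactly one solution $c_y$. With that $s$, set

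$$\ell_y(z)=\begin{cases}m+hz&\text{for $z$ between $\tau$ and $\rho$ (the line),}\\ z/y&\text{for $z$ between $\rho$ and $c_y$ (the ray),}\\ U(z)&\text{otherwise (the curve).}\end{cases} \tag{7}$$

Finally, let $\ell_0(z)=\lim_{y\downarrow0}\ell_y(z)$. Appendix A checks that these definitions are sound.

```
Algorithm 1  Streaming mollification
input: a, b, next-token distributions of P and Q0
Z ← 1;  L ← 1
for t = 1, ..., n do
    q(x) ← Q0(x | x_<t), discarding tokens with q(x) = 0
    Z(x) ← Z · P(x | x_<t) / q(x)           (0 if Z = 0)
    if Σ q(x) ℓ_0(Z(x)) ≥ L then
        y_t ← least y ≥ 0 with Σ q(x) ℓ_y(Z(x)) = L
        L(x) ← ℓ_{y_t}(Z(x))
    else
        y_t ← 0
        L(x) ← (1−θ) ℓ_0(Z(x)) + θB, with θ such that Σ q(x) L(x) = L
    release x_t = x with probability q(x) L(x) / L
    Z ← Z(x_t);  L ← L(x_t)
end for
```

**Algorithm 1 is private and loses no accuracy.**

**Theorem 2.** *For every $n$, finite $\mathcal X$ and $Q_0$, Algorithm 1 is a streaming sampler that matches $\mathcal M$ and satisfies $AQ_0\le Q_P\le BQ_0$. In particular, it is $\varepsilon^*$-private.*

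By the observation after (3), every $\varepsilon$-private sampler therefore has an $\varepsilon^*$-private streaming replacement with no larger KL error on any input.

The algorithm reads next-token distributions only along the prefix it has released. The theorem thus also applies when those distributions depend on an interlocutor who replies by an unknown deterministic rule.

**No smaller budget is possible.** Let $Q_0$ now be a distribution on infinite strings, used at length $n$ through its first $n$ tokens. It is *atomless* if every infinite string has probability zero. Independent fair bits are an example.

**Theorem 3.** *Let $Q_0$ be atomless, let $0<a<1<b=ae^\varepsilon$, and let $\varepsilon'<\varepsilon^*$. For all sufficiently large $n$, no $\varepsilon'$-private streaming sampler on $\mathcal X^n$ matches $\mathcal M$.*

A matching sampler must copy $P$ when $P\in\mathcal M$. The hard inputs then move $P/Q_0$ out of $[a,b]$ in small steps, any of which may be the last. One family of inputs drives the sampler's ratio $Q_P/Q_0$ down to $A$, and another drives it up to $B$. The proof makes both happen on the same string.

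**Theorem 4.** *The difference $\varepsilon^*-\varepsilon$ increases with $\varepsilon$ and tends to $3/2$ as $\varepsilon\to\infty$. As $\varepsilon\to0$,*

$$\varepsilon^*=\tfrac\varepsilon2\log\tfrac1\varepsilon+O(\varepsilon).$$

**Staying inside the mollifier.** Theorem 6 of [1] identifies $\varepsilon/2$ as the largest possible gain $\Delta$ in the relative mollifier. Streaming puts part of that gain out of reach. Let

$$R(\varepsilon)=\max_{0\le\theta\le1}\ \theta\log\frac1{\theta+(1-\theta)e^{-\varepsilon}}.$$

**Theorem 5.** *Let $\mathcal M$ be the relative mollifier.*

*(i) Some streaming sampler with values in $\mathcal M$ satisfies $\mathrm{KL}(P,Q_P)\le\min_{Q\in\mathcal M}\mathrm{KL}(P,Q)+R(\varepsilon)$ for all $P$.*

*(ii) Let $Q_0$ be atomless, let $R'<R(\varepsilon)$, and let $n$ be sufficiently large. Every streaming sampler with values in $\mathcal M$ has an input $P$ with $\max_{Q\in\mathcal M}\Delta(Q)=\varepsilon/2$ and $\Delta(Q_P)\le\varepsilon/2-R'$.*

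As $\varepsilon\to0$ we have $R(\varepsilon)\sim\varepsilon/4$, so half of the gain can be lost. As $\varepsilon\to\infty$, the loss tends to $1/e$.

## III. RELATED WORK AND COMPARISON

The closest work is [1], which supplies the privacy notion and the benchmark. Park, Asoodeh and Lee [2] found exactly minimax-optimal samplers and showed that clipping is the projection for every $f$-divergence. Later work treats public data [3], local minimax risk [4] and several released samples [5, 6]. All of these samplers receive their whole input distribution in advance. Theorem 2 applies to any of the purely private ones on a finite set of strings.

Private decoders for language models usually protect each token and compose the guarantees [7, 8]. Anchored Decoding [9] is closest to our question among these methods. It poses a sequence-level projection, with a different objective and constraint, and approximates it by per-token projections whose budgets provably sum to the global one. To our knowledge, none of these works guarantees the KL error of the sequence-level projection.

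Two standard approaches need much more than $\varepsilon^*$ to give that guarantee. Take $Q_0$ uniform on $\{0,1\}^n$ and $\mathcal M$ the relative mollifier.

*Adding fixed per-token budgets.* The input that gives bit $t$ probability $a/2$ or $1-a/2$, and leaves the other bits fair, belongs to $\mathcal M$. It must therefore be copied. Each token then needs a budget of at least $\log((2-a)/a)\ge\varepsilon/2$, for a total of at least $n\varepsilon/2$.

*Copying until the budget runs out,* in the style of a privacy filter [10]. Suppose a sampler keeps $Q_P/Q_0$ in $[e^{-\varepsilon'/2},e^{\varepsilon'/2}]$ and copies $P$ while it can. Give the first bit probabilities $(1\pm\theta)/2$, with $\theta=1-e^{-\varepsilon'/2}$, and make the other bits deterministic. One branch is then stuck at the floor, so $\Delta(Q_P)\le\theta\varepsilon'/2\le\varepsilon'^2/4$. The projection gains $\varepsilon/2$ for large $n$. Matching therefore requires $\varepsilon'\ge\sqrt{2\varepsilon}$, far above $\varepsilon^*$ when $\varepsilon$ is small.

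Our proofs use Burkholder's method of biconcave functions and extremal zigzag martingales [11]. Following the tangent to a curve at a running extremum is the idea behind Azéma–Yor martingales [12] and the lookback strategies of Dawid et al. [13]. Giving an online algorithm more resources than its offline benchmark goes back to Sleator and Tarjan [14]. What is new here is the particular function, the threshold (2), and the proof that it binds every private streaming sampler.

## IV. DISCUSSION AND CONCLUSION

A mollifier can be streamed with no KL loss at a privacy cost independent of length, and (2) is the least such cost. The surcharge is a bounded additive term for weak privacy and an unbounded factor for strong privacy.

Our results concern pure privacy, KL divergence and finite alphabets, and Algorithm 1 assumes exact arithmetic. The lower bound uses long strings and accuracy on all inputs. We have not determined the optimal budget for a fixed length or for a restricted class of inputs.

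## APPENDIX

Write $\mathbb E_0$ for expectation under $Q_0$, and $\operatorname{clip}z$ for the point of $[a,b]$ nearest to $z$. Let

$$\psi(z)=\max_{a\le w\le b}\,(z\log w-w+1).$$

The maximum is attained at $w=\operatorname{clip}z$. Hence $\psi'(z)=\log\operatorname{clip}z$, and $\psi$ is affine on $[0,a]$ and on $[b,\infty)$. If $P=ZQ_0$ and $Q=LQ_0\in\mathcal M$, then

$$\Delta(Q)=\mathbb E_0[Z\log L-L+1]\le\mathbb E_0\,\psi(Z). \tag{8}$$

### A. The curves and their potential

Let $s_*=1$ on branch $+$ and $s_*=\bar s$ on branch $-$. For $s\le s_*$, equation (1) gives

$$\log(s/r)+s-r=\pm\varepsilon, \tag{9}$$

with the sign of the branch. So $r/s$ extends smoothly to $s=0$ with value $e^{\mp\varepsilon}$, and $r'=r(1+s)/(s(1+r))$. Also $sr\le\bar s<1$. Thus all the functions in (5) and (6) are smooth on $[0,s_*]$.

Differentiating (6) gives $m'/m=(1+s)(1-r)/(s(1-sr))$, and then

$$m'=-\tau h',\quad l'=h\tau',\quad hY'=-\frac{k'}k,\quad \rho'=-\frac{sk'}h,\quad \frac{l'}l=\frac{r'(s-r)}{1-sr}. \tag{10}$$

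The function $h$ decreases on both branches.

- On branch $+$, the functions $k,l,\tau$ increase from $a,b,b$. The functions $Y,\rho$ decrease from $1,a$ to $0$. By (4), $e^\varepsilon k(1)=B$.
- On branch $-$, $k$ decreases from $b$, and $Y,\rho$ increase from $1,b$. The functions $l,\tau$ decrease from $a$ until $s=\bar s$. There $\tau=0$, and the substitution $u=r$ in (10) gives $l=A$. Beyond $\bar s$ we have $m=l=A$, $\tau=0$ and $h\propto(1-s)^2/s$. So $h\to0$ and $Y,\rho\to\infty$ as $s\to1$.

By (10), $U'(\tau(s))=h(s)$. The identity $\bar se^{\bar s}=e^{1-\varepsilon}$ shows that $Be^{-\kappa/z}$ has value $l(1)$ and slope $h(1)$ at $\bar\tau$. It is concave beyond $\bar\tau$, since $\kappa<\bar\tau$. So $U$ is $C^1$, with $0<U'\le1$.

Outside $[a,b]$, the quantity $U-zU'$ equals $m$ or $U(1-\kappa/z)$, and is positive. Therefore $z/U(z)$ increases from $0$ to $\infty$, strictly outside $[a,b]$. This defines $c_y$ and shows that it increases with $y$.

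For $y<1$ we have $U(\rho)<a<k=\rho/y$, so $c_y<\rho$. For $y>1$ we similarly have $U(\rho)>b>k$, so $c_y>\rho$. The pieces in (7) thus fit together into a continuous, strictly increasing function of $z$. It equals $A$ at $0$ and equals $U$ for large $z$.

Let $J_y$ be the interval between $\rho$ and $\tau$, with $J_1=[a,b]$. Put $p=\log(k(0)/k)$. Then

$$p'=hY',\qquad \psi'(\rho)-\log k=p,\qquad \psi'(\tau)-\log l+\Big(Y-\frac\tau l\Big)h=p, \tag{11}$$

the last for $s\le s_*$. The first identity follows from (10), and the second from $\psi'(\rho)=\log k(0)$. The third follows from (9), because $\psi'(\tau)=\log k(0)\pm\varepsilon$, $l=ks/r$ and

$$\tau/l-Y=(s-r)/h. \tag{12}$$

Define the potential

$$W(z,y)=\psi(z)-z\log U(z)+U(z)+\int_1^y\ell_u(z)\,du\qquad(z,y\ge0).$$

**Lemma 6.**

*(a) The function $y\mapsto\ell_y(z)$ is continuous and nonincreasing, has values in $[A,B]$, and tends to $A$ as $y\to\infty$. It equals $A$ if $z=0$ and exceeds $A$ if $z>0$.*

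*(b) $W(z,y)-y\ell_y(z)\ge\psi(z)-z\log\ell_y(z)$. For $y>0$, equality holds outside the interior of $J_y$.*

*(c) $W(\cdot,y)$ is concave. For $y=Y(s)>0$ it is affine on $J_y$, with slope $p(s)$.*

*Proof.* (a) The case $z=0$ is immediate. Fix $z>0$ and move $y$ away from $1$. Both $J_y$ and its union with the ray interval grow. So $z$ passes through the curve, ray and line cases in that order, possibly omitting some, and the formulas agree at each transition.

On the curve and the ray, monotonicity is clear. On the line, (10) gives $\partial_s(m+hz)=h'(z-\tau)$. This is nonnegative on branch $+$, where $Y$ decreases, and nonpositive on branch $-$, where $Y$ increases. For large $y$ we have $\ell_y(z)=A+hz\to A$. The bounds follow from the shape of $\ell_y$ described above.

(b) The difference between the two sides vanishes at $y=1$. Its derivative in $y$ is $(z/\ell_y-y)\,\partial_y\ell_y$, which is zero on the curve and the ray. On the line,

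$$\ell_y(z)-z/y=(h-1/y)(z-\rho),\qquad hy=1-s\le1.$$

So $\ell_y(z)\le z/y$ for $y<1$, and $\ell_y(z)\ge z/y$ for $y>1$. By (a), the difference can only grow as $y$ moves away from $1$. The case $y=0$ follows by a limit.

(c) It suffices to treat $y>0$, again by a limit. The functions $\ell_u$, for $u$ between $1$ and $y$, are uniformly Lipschitz. At a given $z>0$, all but finitely many are differentiable. So $W_z$ exists at every $z>0$ and can be computed under the integral.

By the equality in (b),

$$W_z=\psi'(z)-\log(z/y)\ \text{ on the ray},\qquad W_z=\psi'(z)-\log U+(y-z/U)U'\ \text{ on the curve}.$$

These formulas also hold at positive endpoints of the pieces. By (11), they give $W_z=p$ at the positive endpoints of $J_y$.

Now take $z>0$ in $J_y$. Let $s_0\le s$ be the first parameter on the branch with $z\in J_{Y(s_0)}$. Then $W_z(z,Y(s_0))=p(s_0)$. Indeed, either $s_0>0$ and $z$ is an endpoint, or $s_0=0$ and $W(\cdot,1)\equiv1$ on $[a,b]$. Hence

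$$W_z(z,y)=p(s_0)+\int_{s_0}^shY'=p(s).$$

It remains to show that $W_z$ is nonincreasing on the other pieces. On the ray this holds because $\psi'$ is constant.

At a curve point $z=\tau(\sigma)$, identity (11) gives $W_z=p(\sigma)+(y-Y(\sigma))h(\sigma)$. Its derivative in $\sigma$ is $(y-Y(\sigma))h'(\sigma)$. If $z>b$, being on the curve implies $y\ge Y(\sigma)$, and $\tau$ increases. If $z<a$, it implies $y\le Y(\sigma)$, and $\tau$ decreases. Either way $W_z$ is nonincreasing in $z$.

At curve points $z\ge\bar\tau$, we have $W_z=\log(b/B)+yU'(z)$, which is nonincreasing. Finally, $W(\cdot,y)$ is continuous at $0$. ∎

### B. Proof of Theorem 2

Let $Z_t,L_t$ be the values after step $t$, and put $y_0=1$. We claim that the algorithm is well defined and that $\ell_{y_t}(Z_t)\le L_t\le B$, with equality on the left when $y_t>0$.

This holds at $t=0$. Suppose it holds at $t$. In the first case of the algorithm, if $L_t>A$, the required $y$ exists by Lemma 6(a). If $L_t=A$, then $Z_t=0$, every $Z(x)$ is zero, and $y=0$ works. In the second case, $\theta\in(0,1]$ exists because $L_t\le B$. The claim follows.

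The release probabilities telescope to $Q_P(x_{\le t})=L_tQ_0(x_{\le t})$. This proves the streaming property and the bounds $AQ_0\le Q_P\le BQ_0$.

For accuracy we may assume $P\ll Q_0$, since otherwise the benchmark is infinite. Then $Z_t=P(x_{\le t})/Q_0(x_{\le t})$ and $L_t$ are martingales under $Q_0$. Put

$$\Phi_t=W(Z_t,y_t)-y_tL_t,$$

so that $\Phi_0=0$. The function $y\mapsto W(Z_t,y)-yL_t$ has the nonincreasing derivative $\ell_y(Z_t)-L_t$. By the claim, $y_t$ maximizes it on $[0,\infty)$. Since $y_{t+1}$ is determined by $x_{\le t}$, Lemma 6(c) gives

$$\mathbb E_0[\Phi_{t+1}\mid x_{\le t}]\le W(Z_t,y_{t+1})-y_{t+1}L_t\le\Phi_t.$$

By Lemma 6(b) and the claim, $\Phi_n\ge\psi(Z_n)-Z_n\log L_n$. Hence $\Delta(Q_P)\ge\mathbb E_0\psi(Z_n)$, and (8) completes the proof. ∎

### C. Proof of Theorem 3

We identify a prefix with the set of its extensions and ignore prefixes of $Q_0$-mass zero. Since $Q_0$ is atomless, König's lemma shows that the largest mass of a length-$t$ prefix tends to $0$. So every prefix contains unions of longer prefixes whose conditional mass is arbitrarily close to any prescribed value.

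Suppose a sampler is streaming, is $\varepsilon'$-private and matches $\mathcal M$. Matching gives $Q_{Q_0}=Q_0$. By privacy, $L_P:=Q_P/Q_0$ then lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$ for every $P$.

Fix a small $\xi>0$. Implicit constants depend only on $a,b,\varepsilon'$. The requirements on $n$ below will not depend on the sampler.

**Step 1: rare prefixes.** Let $C$ be a prefix of mass $\eta\le\xi$, and let $P=ZQ_0$ with $Z=1$ outside $C$. We claim that

$$\mathbb E_0[Z\log L_P\mid C]\ge\mathbb E_0[\psi(Z)\mid C]-O(\xi). \tag{13}$$

Consider the distribution with ratio $\operatorname{clip}Z$ on $C$ and ratio $1-\beta$ elsewhere, where

$$\beta=\tfrac\eta{1-\eta}\,\mathbb E_0[\operatorname{clip}Z-1\mid C]=O(\eta).$$

It lies in $\mathcal M$ for small $\xi$, and its gain is $\eta\,\mathbb E_0[\psi(Z)\mid C]-O(\eta^2)$.

The laws of $P$ and $Q_0$ agree up to the length of $C$, so streaming gives $Q_P(C)=\eta$. By Jensen's inequality, the complement of $C$ contributes at most $0$ to $\Delta(Q_P)$. Matching now gives (13).

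**Step 2: an ideal process.** Fix a branch. Define $\pi$ on $[0,s_*]$ by

$$\pi(0)\tau(0)+(1-\pi(0))\rho(0)=1,\qquad \pi'=-\frac{\pi\tau'}{\tau-\rho}.$$

We have $|\tau-\rho|\ge b-a$, and $\tau'$ has the sign of $\tau-\rho$. So $\pi$ is smooth and strictly decreasing, with values in $(0,1)$. Using $l'=h\tau'$ and $l-k=h(\tau-\rho)$, we get

$$(\pi\tau)'=\rho\pi',\qquad(\pi l)'=k\pi'. \tag{14}$$

Let $S$ be a random variable in $[0,s_*]\cup\{\infty\}$ with $\Pr[S>s]=\pi(s)$. It has an atom at $0$.

Put $g=\psi(\tau)-\tau\log l$ and $\hat g=\psi(\rho)-\rho\log k$. For $0<s<s_*$, Lemma 6 gives $W(\tau,Y)=g+Yl$ and $W(\rho,Y)=\hat g+Yk$, and shows that these differ by $p(\tau-\rho)$. So

$$g-\hat g=(p-Yh)(\tau-\rho), \tag{15}$$

and this extends to the endpoints by continuity. By (11), $g'=(p-Yh)\tau'$. Together these give $(\pi g)'=\hat g\pi'$. Therefore

$$\mathbb E[\hat g(S);\,S\le s]+\pi(s)g(s)=0\qquad(0\le s\le s_*). \tag{16}$$

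Indeed, the left side is constant, and at $s=0$ it equals $(1-\pi)(1-\rho)+\pi(1-\tau)=0$.

**Step 3: embedding the process in strings.** Let $C$ be a prefix of mass at most $\xi$. Choose a grid $0<s_1<\dots<s_N<s_*$ whose gaps, including the two end gaps, are less than $\xi$.

Let $t_0$ be the length of $C$. Choose lengths $t_0<t_1<\dots<t_N$ and events $C=E_0\supset E_1\supset\dots\supset E_N$, where $E_j$ is a union of length-$t_j$ prefixes. Inside each length-$t_{j-1}$ prefix of $E_{j-1}$, we require the conditional mass of $E_j$ to be within $\delta$ of $\pi(s_j)/\pi(s_{j-1})$, or of $\pi(s_1)$ when $j=1$. We also take $t_N$ so large that all prefixes of that length have mass at most $\xi$.

For small $\delta$, we can move the grid points slightly so that $Q_0(E_j\mid C)=\pi(s_j)$ exactly, keeping the gaps below $\xi$.

Pair the cell $G_i=E_{i-1}\setminus E_i$ with the interval $T_i=(s_{i-1},s_i]$, where $T_1=[0,s_1]$. Define

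$$Z^{(N)}=\begin{cases}1&\text{outside }C,\\ \mathbb E[\rho(S)\mid S\in T_i]&\text{on }G_i,\\ \tau(s_N)&\text{on }E_N.\end{cases}$$

By (14), its average is $1$ on $C$ and $\tau(s_j)$ on $E_j$.

Let $Z^{(j)}=\mathbb E_0[Z^{(N)}\mid x_{\le t_j}]$ and $P_j=Z^{(j)}Q_0$. Outside $E_j$ we have $Z^{(j)}=Z^{(N)}$. As $\delta\to0$, the conditional masses of the later cells approach the same values in all length-$t_j$ prefixes of $E_j$. So we may fix $\delta$ with $|Z^{(j)}-\tau(s_j)|\le\xi$ on $E_j$ for all $j$.

Define $\Lambda$, a function of $S$, to be $Q_{P_N}(G_i)/Q_0(G_i)$ when $S\in T_i$, and $Q_{P_N}(E_N)/Q_0(E_N)$ when $S>s_N$. Then $\mathbb E\Lambda=1$ and $|\log\Lambda|\le\varepsilon'$. Put $\mu(s)=\mathbb E[\Lambda\mid S>s]$ and

$$H(s)=\mathbb E\Big[\rho(S)\log\frac\Lambda{k(S)};\,S\le s\Big],\qquad F=H+\pi\tau\log\frac\mu l.$$

The inputs $P_j$ and $P_N$ agree on the first $t_j$ tokens. So their outputs give the same masses to $G_1,\dots,G_j$ and $E_j$. Apply (13) to $P_j$, and use Jensen's inequality on each of these sets. Since $\psi$ is Lipschitz and is affine on the range of $\rho$, we obtain at $s=s_j$

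$$\mathbb E[\rho(S)\log\Lambda;\,S\le s]+\pi\tau\log\mu\ \ge\ \mathbb E[\psi(\rho(S));\,S\le s]+\pi\psi(\tau)-O(\xi).$$

By (16), this says that $F(s_j)\ge-O(\xi)$. The function $F$ is $O(1)$-Lipschitz, because $\log\Lambda$ is bounded and $\pi$ is smooth and bounded away from $0$. Hence, for a constant $c$,

$$F(s)\ge-c\xi\qquad(0\le s\le s_*). \tag{17}$$

**Step 4: a differential inequality.** Let $D=\pi(\mu-l)$. By (14), $D'=(\Lambda-k)\pi'$ almost everywhere, so $D$ is $O(1)$-Lipschitz.

At $s=0$ we have $\rho=k$ and $\tau=l$. So $-F(0)$ is the KL divergence between Bernoulli laws with parameters $\pi(0)l(0)$ and $\pi(0)\mu(0)$. Pinsker's inequality and (17) give $D(0)=O(\sqrt\xi)$.

Put $I(s)=-\int_0^sY'D$. The last two facts give $I(\sqrt\xi)=O(\xi)$.

Now use $\log w\le w-1$, $\rho/k=Y$ and $Y(0)=1$. The atom of $S$ at $0$ contributes $-D(0)$, and we get

$$H(s)\le\mathbb E[Y(S)(\Lambda-k(S));\,S\le s]=-D(0)-\int_0^sYD'=-Y(s)D(s)-I(s). \tag{18}$$

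Similarly, $\pi\tau\log(\mu/l)\le(\tau/l)D$. Put $K=(s-r)D/h$. Then (12), (17) and (18) give $K\ge I-c\xi$. By (5) and (10), $I'=K/(s(1-sr))$. Thus

$$(I-c\xi)'\ge\frac{I-c\xi}{s(1-sr)}.$$

The coefficient $1/(s(1-sr))$ is at most $1/s+1/(1-\bar s)$. So the exponential of its integral over $[\sqrt\xi,s_*]$ is $O(\xi^{-1/2})$. Grönwall's inequality, started at $s=\sqrt\xi$, gives

$$I(s_N)\ge-O(\sqrt\xi),\qquad K(s_N)\ge-O(\sqrt\xi). \tag{19}$$

**Step 5: forcing the floor.** Use branch $-$. There $s_N$ is within $\xi$ of $\bar s$, so $r-s$ is positive and bounded away from $0$ at $s_N$. Then (19) gives $D(s_N)\le O(\sqrt\xi)$. Since $l(\bar s)=A$, we get $\mu(s_N)\le A+c'\sqrt\xi$ for a constant $c'$.

Some string $x_C\in C$ of positive $Q_0$-mass therefore has $L_{P_N}(x_C)\le A+c'\sqrt\xi$. By privacy,

$$L_P(x_C)\le B':=e^{\varepsilon'}(A+c'\sqrt\xi)\qquad\text{for every }P. \tag{20}$$

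This holds for each prefix $C$ of mass at most $\xi$, once $n$ is large enough in terms of $C$ and $\xi$.

**Step 6: forcing the ceiling on the same strings.** Apply Steps 2–4 with branch $+$ to any prefix $C$ of mass at most $\xi$. The set $E_N$ is a finite union of length-$t_N$ prefixes $C'$, each of mass at most $\xi$. Take $n$ so large that (20) applies to each $C'$, and that any choice of one string from each has total $Q_0$-mass at most $\xi Q_0(C)$.

Form $P^\star$ from $P_N$ by moving all the mass of each $C'$ to $x_{C'}$. This leaves the law of the first $t_N$ tokens unchanged, so the output masses of the cells $G_i$ are unchanged.

Apply (13) to $P^\star$. On the left, use Jensen's inequality on the $G_i$ and (20) on $E_N$. On the right, use $\psi(z)\ge z\log b-b+1$ at the strings $x_{C'}$, and $\psi(0)=1-a$ on the rest of $E_N$. At $s=s_N$ this gives

$$\mathbb E[\rho(S)\log\Lambda;\,S\le s]+\pi\tau\log B'\ \ge\ \mathbb E[\psi(\rho(S));\,S\le s]+\pi(\tau\log b+1-a)-O(\xi).$$

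By (16) and $\psi(\tau)=\tau\log b-b+1$, this becomes

$$\pi\tau\log(B'/l)\ge\pi(b-a)-H-O(\xi).$$

Since $Y(s_N)=O(\xi)$, inequalities (18) and (19) give $H(s_N)\le O(\sqrt\xi)$. As $s_N$ is within $\xi$ of $1$,

$$\log B'\ge\log l(1)+\frac{b-a}{\bar\tau}-O(\sqrt\xi).$$

At $s=1$ we have $Y=\rho=0$ and $p=\log(b/B)$. So (15) reads $\bar\tau\log(B/l(1))=b-a$. Hence $\log B'\ge\log B-O(\sqrt\xi)$, that is,

$$\varepsilon'\ge\log(B/A)-O(\sqrt\xi)=\varepsilon^*-O(\sqrt\xi).$$

For small enough $\xi$, this contradicts $\varepsilon'<\varepsilon^*$. ∎

### D. Proof of Theorem 4

As $\varepsilon$ grows, $v$ decreases to $0$, and $(u-v)/(1-uv)$ increases to $u$. So the integral in (2) increases to $\int_0^1(1+u)\,du=3/2$.

For small $\varepsilon$, write (1) as $\varepsilon=(u-v)+\log(u/v)$. In particular $u/v\le e^\varepsilon$. Since $(u-v)/u\le\log(u/v)\le(u-v)/v$, we get

$$\varepsilon e^{-\varepsilon}\le\frac{(1+u)(u-v)}u\le\varepsilon.$$

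It follows that $1-uv=1-u^2+u(u-v)$ lies between $1-(1-\varepsilon e^{-\varepsilon}/2)u^2$ and $1-(1-\varepsilon)u^2$. The claim now follows from

$$\int_0^1\frac{du}{1-(1-\delta)u^2}=\frac{\operatorname{artanh}\sqrt{1-\delta}}{\sqrt{1-\delta}}=\frac12\log\frac1\delta+O(1)\qquad(\delta\to0).\qquad∎$$

### E. Proof of Theorem 5

(i) Let $f(z)=\min\{b,\,a+(1-a)z\}$. This function is concave and nondecreasing, with $f(1)=1$. In the notation of Algorithm 1, we maintain $f(Z)\le L\le b$. Since $\sum_xq(x)f(Z(x))\le f(Z)\le L$, we can set $L(x)=(1-\theta)f(Z(x))+\theta b$ with a normalizing $\theta\in[0,1]$. This defines a streaming sampler with values in $\mathcal M$.

We claim that, for all $z\ge0$ and $w\in[a,b]$,

$$z\log\frac w{f(z)}\le R(\varepsilon)\,\frac{w-a}{1-a}.$$

This is clear if $f(z)\ge w$. Otherwise write $f(z)=a+(1-a)z=a+\theta(w-a)$ with $\theta\in[0,1)$. The left side is then

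$$\frac{w-a}{1-a}\cdot\theta\log\frac1{\theta+(1-\theta)a/w},$$

and the claim follows from $a/w\ge e^{-\varepsilon}$.

For $P\ll Q_0$ and $Q\in\mathcal M$, substitute $z=P/Q_0$ and $w=Q/Q_0$, and take $\mathbb E_0$. This gives $\Delta(Q)-\Delta(Q_P)\le R(\varepsilon)$.

(ii) With $u=a+\theta(b-a)$, the number $R(\varepsilon)$ is the maximum over $[a,b]$ of the concave function $\frac{u-a}{b-a}\log\frac bu$. Its derivative at $u=1$ is positive, because $\log b>1-a$. So the maximizer has $u>1$. Fix that $u$ and the corresponding $\theta$, and put $\alpha=(1-a)/(u-a)<1$.

Choose a fraction $j/N<\theta$ close to $\theta$. Choose disjoint events $G_1,\dots,G_N$, determined by the first $t$ tokens, each with $Q_0$-mass close to $\alpha/N$. Let $E$ be their union, and let $P'=Q_0(\cdot\mid E)$. Since $Q_{P'}\ge aQ_0$ outside $E$,

$$\frac{Q_{P'}(E)}{Q_0(E)}\le\tilde u:=a+\frac{1-a}{Q_0(E)},$$

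and $\tilde u$ is close to $u$. Let $G$ be the union of the $j$ cells with the smallest ratios $Q_{P'}(G_i)/Q_0(G_i)$. Its ratio is also at most $\tilde u$.

Form $P$ from $P'$ by moving the mass of each length-$t$ prefix in $E\setminus G$ to one extension of positive $Q_0$-mass. Streaming gives $Q_P(G)=Q_{P'}(G)$. By Jensen's inequality,

$$\Delta(Q_P)\le P(G)\log\tilde u+(1-P(G))\log b.$$

If the approximations are close enough, this is at most $\varepsilon/2-R'$.

For large $n$, the support of $P$ has $Q_0$-mass close to $\alpha j/N$, which is less than $\alpha\theta=(1-a)/(b-a)$. So some $Q\in\mathcal M$ equals $bQ_0$ on that support, and it has $\Delta(Q)=\varepsilon/2$. ∎
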